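\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{Pointwise Domination by Greedy Algorithms\\ in Smoothed Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear contextual bandits with randomly perturbed contexts, the Bayesian greedy algorithm is known to compete with every algorithm on average over its prior. We ask whether greedy algorithms also dominate in the sense of decision theory: given any algorithm, is there a greedy one with comparable regret at \emph{every} value of the unknown parameter? We show that there is, and we determine the price. If the perturbations have size $\rho$, then for every algorithm there is a single prior with which Bayesian greedy matches it at all parameters, up to a factor $\tO(\rho^{-2})$. For greedy-style algorithms, which may rank the actions by any vector chosen before the contexts arrive, the factor improves to $\tO(\rho^{-2/3})$ after a short warm-up. In fixed dimension no warm-up is needed, and the factor is $\tO(T^{1/3})$ even without perturbations, where $T$ is the time horizon. We prove lower bounds that match all three exponents.
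\end{abstract}

\section{Introduction}

A contextual bandit algorithm repeatedly receives a menu of actions, picks one, and observes its reward. The simplest design keeps one estimate of the unknown parameter $\theta$ and picks the action that looks best under this estimate. Such a \emph{greedy} algorithm needs nothing beyond a ranking function at serving time. When the estimate is a posterior mean, it also describes what self-interested users would do on their own.

Greedy algorithms can fail to learn, but in linear contextual bandits these failures disappear when the contexts are diverse \cite{BBK,KMRWW}. Raghavan, Slivkins, Vaughan and Wu \cite{RSVW} proved a strong form of this statement. Suppose that $\theta$ is drawn from a known prior and that the contexts receive Gaussian perturbations of size $\rho$. Then the Bayesian regret of a batched Bayesian greedy algorithm is within a factor $\tO(\rho^{-2})$ of that of any algorithm. In this sense, the greedy algorithm ``almost dominates''.

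This is a comparison of averages. In decision theory, one procedure dominates another if its risk is no larger at each parameter. The distinction matters for bandits, where much of algorithm design is about the shape of the regret as a function of $\theta$. One algorithm is tuned to large gaps, another to sparse parameters, and a third to the case in which a default policy is correct. A Bayesian comparison says little about the parameters to which the prior gives little weight. So we ask: \emph{can the entire regret function of an arbitrary algorithm be matched by a greedy algorithm, and at what price?}

The greedy algorithm must be allowed to depend on its competitor. Indeed, a competitor that bets on a fixed $\theta_0$ has zero regret at $\theta_0$, and no single algorithm can match all such competitors.

\subsection*{Our contributions}

We answer the question for two classes of algorithms, both taken from \cite{RSVW}.

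The first is Bayesian greedy itself, where the only design choices are the prior and the tie-breaking. We prove that every algorithm is matched at all parameters, up to a factor $\tO(\rho^{-2})$, by Bayesian greedy with one finitely supported prior on the parameter set. Thus every bound on expected regret achieved by any algorithm, however it depends on $\theta$, is achieved up to this factor by myopic users who hold a suitable belief. No choice of prior on the parameter set improves the exponent in general.

The second is the class of \emph{greedy-style} algorithms. In each round, such an algorithm commits to a vector $v$, then sees the menu, and takes the action $x$ that maximizes $v^\top x$. It can explore through its choice of $v$, as linear Thompson sampling does, but it cannot select the menus on which to explore. Our main technical result is that, in fixed dimension, this restriction costs a factor
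\[
\tilde\Theta\big(\min\{\rho^{-2/3},\,T^{1/3}\}\big).
\]
The upper bound includes the case $\rho=0$, that is, arbitrary i.i.d.\ menus in the unit ball with no diversity assumption. For $\rho>0$, the factor $\tO(\rho^{-2/3})$ holds in every dimension if we allow an additive warm-up cost. Averaging over a prior gives a Bayesian comparison whose factor is the cube root of the one in \cite{RSVW}. The lower bound needs only two actions, two dimensions and two parameters.

\subsection*{Map of the paper}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model. The theorems appear in Section~\ref{sec:results} and the ideas behind them in Section~\ref{sec:overview}. We prove the upper bounds in Sections~\ref{sec:bayes} and~\ref{sec:style} and the lower bounds in Section~\ref{sec:LB}. Two routine lemmas are proved in the appendix.

\section{Related Work}\label{sec:related}

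\subsection*{Positive results on the greedy algorithm}

The perturbation model is due to Kannan et al.~\cite{KMRWW}. Bastani et al.~\cite{BBK} and Kim and Oh~\cite{KO} prove logarithmic or polylogarithmic regret under other diversity conditions. Slivkins et al.~\cite{SXZ} characterize when the greedy algorithm has sublinear regret for finite reward structures. These results bound regret by an explicit rate, and do not compare it with the regret of a given competitor.

The closest work is \cite{RSVW}. We take from it the model, the notion of a greedy-style algorithm, and the idea of simulating a competitor from greedily collected data. Singhvi et al.~\cite{SZB} show that Bayesian greedy is Bayes-optimal to first order in an isotropic Gaussian model with horizon proportional to the dimension. Sellke and Valiant~\cite{SV} show that Thompson sampling is $2$-competitive for the number of mistakes with independent arms. All these comparisons are averaged over a prior.

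\subsection*{Restricted classes of algorithms}

Hanna et al.~\cite{HYF} reduce linear contextual bandits with i.i.d.\ menus to linear bandits. Their reduction produces greedy-style algorithms, and shows that this class attains essentially optimal \emph{worst-case} regret. We determine what the class loses instance by instance. Lattimore and Szepesv\'ari~\cite{LS17} show that optimism and Thompson sampling can be far from asymptotically instance-optimal. Their example has a fixed menu, whereas our lower bound exploits the variation among menus and applies to every way of choosing $v$. A recent paper~\cite{FO} shows that choosing a policy before seeing the context obstructs first-order regret bounds for general policy classes. Lattimore~\cite{L15} describes the achievable trade-offs among the worst-case regrets against individual arms. We know of no earlier pointwise domination theorem for either of our classes.

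\subsection*{Technical aspects}

Our question is modeled on Wald's complete class theorem \cite{Wald}. That theorem concerns Bayes-\emph{optimal} procedures, which in a bandit problem explore. Our fixed-point argument follows the pattern of existence proofs for market equilibrium \cite{Debreu}. The simulation in Lemma~\ref{lem:bayes} uses Kaczmarz-type weights \cite{StV}, similar to those used for inference from adaptive data in \cite{DMST}. Lemma~\ref{lem:account} is a sequential form of the comparison of linear normal experiments \cite{HT}. Lemma~\ref{lem:info} combines Gaussian concentration and anti-concentration, as do analyses of Thompson sampling \cite{AG,AL}. The two potential functions in Section~\ref{sec:style} are standard \cite{APS,AW}.

\section{Our Model and Preliminaries}\label{sec:model}

There are $T\ge2$ rounds and $K\ge2$ actions, also called arms. In round $t$ the learner sees a \emph{menu} $X_t=(x_t^1,\dots,x_t^K)$ of context vectors in $\R^d$, drawn independently from a distribution $D$. It picks one of them, denoted $x_t$, and observes $r_t=\theta^\top x_t+\eta_t$, where $\eta_t\sim\mN(0,1)$ is independent noise. The parameter $\theta$ belongs to a known set $\Theta$. This can be any nonempty subset of the Euclidean unit ball, including the whole ball.

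A \emph{policy} $\pi$ is a possibly randomized rule that picks a vector $x^\pi$ from a menu $X=(x^1,\dots,x^K)$. Its \emph{loss} at $v\in\R^d$ is
\[
\ell(v,\pi)=\E\big[\max_a v^\top x^a-v^\top x^\pi\big],\qquad X\sim D.
\]
An algorithm $\ALG$ chooses a policy $\pi_t$ for round $t$ from the past menus, arms and rewards, and from its random seed. It may know $D$, $\Theta$ and $T$. Its \emph{regret function} is
\[
R_\ALG(\theta)=\E_\theta\sum_{t=1}^T\big(\max_a\theta^\top x_t^a-\theta^\top x_t\big)
=\E_\theta\sum_{t=1}^T\ell(\theta,\pi_t).
\]

\begin{definition}
An algorithm $G$ \emph{$(Y,\sigma)$-dominates} $\ALG$ on $\Theta$ if
\[
R_G(\theta)\le Y\cdot R_\ALG(\theta)+\sigma\qquad\text{for all }\theta\in\Theta.
\]
\end{definition}

\subsection*{Data diversity}

We use perturbed context generation as in \cite{RSVW}, with parameters that do not change over time. Mean vectors $(\mu^1,\dots,\mu^K)$ of norm at most $1$ are drawn from an arbitrary distribution. Given a family $\mathcal F$ of sets that covers the arms, and numbers $\rho_J\ge0$, we put
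\[
x^a=\mu^a+\sum_{J\in\mathcal F:\ a\in J}\rho_J\,\xi_J,
\]
where the $\xi_J\sim\mN(0,I)$ are independent of each other and of the means. We assume $\sum_{J\ni a}\rho_J^2\le1/d$ for each arm $a$. The \emph{perturbation size} is $\rho=\min_a\max_{J\ni a}\rho_J$. If $\mathcal F$ consists of singletons, the perturbations are independent across arms. If it consists of a single set, they are \emph{fully correlated}. We allow $\rho=0$.

\subsection*{Greedy algorithms}

For $v\in\R^d$, the policy $g_v$ picks the vector $g_v(X)$ that maximizes $v^\top x^a$, with ties going to the lowest index. An algorithm is \emph{greedy-style} if in each round $t$ it chooses a vector $v_t$, possibly at random, before seeing $X_t$, and then plays $g_{v_t}$. This is the batch-greedy-style template of \cite{RSVW}, with batches of length one and with randomization allowed. We identify a distribution $q$ on $\R^d$ with the policy that draws $v\sim q$ and plays $g_v$.

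An algorithm is \emph{Bayesian greedy} for a prior $P$ if it always picks an arm that maximizes $v_t^\top x_t^a$, where $v_t$ is the posterior mean of $\theta$ under $P$ given rounds $1,\dots,t-1$. Here the prior is only a parameter of the algorithm. We do not assume that $\theta$ is drawn from it.

\subsection*{A note on notation}

Throughout, $\tO(\cdot)$ hides factors polylogarithmic in $T$, $K$ and $d$. We write $\|x\|_W^2=x^\top Wx$, and $\|W\|$ is the operator norm. We also put
\[
N=\min\{T,\ \rho^{-2}\}.
\]

\section{Statement of the Results}\label{sec:results}

Our first theorem says that Bayesian greedy algorithms form an almost complete class.

\begin{theorem}\label{thm:bayes}
Suppose $\rho>0$. For every algorithm $\ALG$ there are a finitely supported prior $P$ on $\Theta$ and a Bayesian greedy algorithm for $P$ that $\big(\tO(\rho^{-2}),\,1/T\big)$-dominates $\ALG$ on $\Theta$. From round $2$ on, this algorithm breaks ties by lowest index.
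\end{theorem}

A free choice of the vectors $v_t$ reduces the factor to its cube root.

\begin{theorem}\label{thm:style}
Let $\ALG$ be any algorithm.
\begin{itemize}
\item[(a)] If $\rho>0$, some greedy-style algorithm $\big(\tO(\rho^{-2/3}),\,\tO(\rho^{-2})\big)$-dominates $\ALG$ on $\Theta$.
\item[(b)] For any $\rho\ge0$, some greedy-style algorithm $\big(\tO(d^{2/3}N^{1/3}),\,1/T\big)$-dominates $\ALG$ on $\Theta$.
\end{itemize}
\end{theorem}

The next two theorems show that the exponents of $\rho$ and $T$ are optimal. Both use fully correlated perturbations, and all their implied constants are absolute.

\begin{theorem}\label{thm:LB-style}
For all $T\ge2$ and $\rho\in[0,1/\sqrt2]$, there is an instance with $d=K=|\Theta|=2$ such that:
\begin{itemize}
\item[(a)] some algorithm has regret $O(\sqrt{T/N}\,\log N)$ at both parameters;
\item[(b)] every greedy-style algorithm has regret $\Omega(N^{1/3}\sqrt{T/N})$ at one of them.
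\end{itemize}
\end{theorem}

For $\rho=0$, this is a gap between $O(\log T)$ and $\Omega(T^{1/3})$. It applies to linear Thompson sampling with any sampling distribution chosen from past data, and to the reduction of \cite{HYF} with any base algorithm.

\begin{theorem}\label{thm:LB-bayes}
For all $\rho\in(0,1/4]$ and $T\ge\rho^{-2}$, there is an instance with $d=K\le\rho^{-2}$ such that:
\begin{itemize}
\item[(a)] some algorithm has regret $O(\rho\sqrt T\log^3(1/\rho))$ at every $\theta\in\Theta$;
\item[(b)] every algorithm that always maximizes $v_t^\top x_t^a$ for some $v_t$ in the convex hull of $\Theta$ has regret $\Omega(\sqrt T/\rho)$ at some $\theta\in\Theta$. This includes Bayesian greedy with any prior on $\Theta$ and any tie-breaking.
\end{itemize}
\end{theorem}

For fixed $\rho>0$, both lower bounds grow as $\sqrt T$. Hence an additive term such as the one in Theorem~\ref{thm:style}(a) cannot buy a better exponent.

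\begin{remark}
The upper bounds are existence results. The dominating algorithm depends on $\ALG$, $D$, $\Theta$ and $T$, and we make no claim of computational efficiency. We do not know whether the factor $d^{2/3}$ in Theorem~\ref{thm:style}(b) is needed. We also leave open whether Bayesian greedy can improve on $\rho^{-2}$ in bounded dimension, or with a prior supported outside the convex hull of $\Theta$.
\end{remark}

\section{Overview: Key Techniques}\label{sec:overview}

Both upper bounds start from a Bayesian inequality: for each prior, some algorithm in the class competes with $\ALG$ on average. Greedy-style algorithms are closed under mixtures, so the minimax theorem turns this into a pointwise statement. A mixture of Bayesian greedy algorithms, however, need not be Bayesian greedy. For this class we look for a prior that concentrates on the parameters at which its own greedy algorithm compares worst with $\ALG$. For such a prior the worst case is close to the average. We find it as a fixed point. The required continuity comes from the noise in the first reward, which rules out all later ties that could depend on the prior.

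The exponent $2/3$ arises as follows. Suppose $\ALG$ explores only on a fraction $p$ of the menus, where exploration is very informative. A greedy-style algorithm can wait for the perturbations to supply the same information, which takes $p/\rho^2$ times longer. Alternatively, it can tilt its vector until it explores on those menus. The tilt also changes its choices on other menus, where it may pay without learning much. A deviation of size $s$ has cost of order $s$ and yields information of order $s^2$. So the worst case is a deviation $s=\sqrt p$ on all the other menus, which raises the cost from $p$ to $\sqrt p$. The better of the two options loses a factor
\[
\min\{p/\rho^2,\ p^{-1/2}\}\le\rho^{-2/3}.
\]

Lemma~\ref{lem:info} makes this calculation rigorous for all menus and all quadratic measures of information. Normalize information to be at most $1$. If any policy obtains information $h$, then a random tilt obtains $\tilde\Omega(h^{3/2})$ at essentially the same cost.

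To use the lemma, we run $\ALG$ slowly in a simulation. Real observations are deposited in an \emph{account}, and simulated rewards are withdrawn from it. In \cite{RSVW} the simulation is only a device of the analysis. Here it drives the algorithm, which tilts its vector in the directions where the account is running low. If the account is overdrawn, the algorithm starts again. Restarts mean that a constant probability of success is enough for a multiplicative guarantee.

\section{Analysis: Bayesian Greedy}\label{sec:bayes}

\noindent\textbf{Preliminaries.}
We first reduce to bounded menus and finitely many parameters. Put
\[
L=2+5\sqrt{\log(2KT)},\qquad
\lambda=\frac{\rho^2}{128\,(2+\sqrt{2\log K})^2},
\]
and let $D_L$ be $D$ conditioned on $\max_a\|x^a\|\le L$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:reduction}
(a) For $X\sim D_L$ and every $v\in\R^d$,
\begin{equation}\label{eq:diverse}
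\E\big[g_v(X)\,g_v(X)^\top\big]\succeq\lambda I.
\end{equation}
(b) For every $Y\ge 0$ there is a finite set $\Theta'\subseteq\Theta$ with the following property. If $G$ $(Y,\sigma)$-dominates $\ALG$ on $\Theta'$ under $D_L$, then $G$ $(2Y,\sigma+\frac1{2T})$-dominates $\ALG$ on $\Theta$ under $D$, however $G$ behaves once it meets a menu with $\max_a\|x^a\|>L$.
\end{lemma}

In this section and the next, \emph{we assume that $\Theta$ is finite and that the menus are drawn from $D_L$.} Our bounds will not depend on $|\Theta|$. Note that $0\le\ell(\theta,\pi)\le2L$.

For a prior $P$ and a policy $\pi$, let $G(P,\pi)$ be the algorithm that plays $\pi$ in round $1$ and plays $g_{v_t}$ afterwards, where $v_t$ is the posterior mean. It is Bayesian greedy whenever $\pi$ maximizes the expected reward under the prior mean.

\subsection{The Bayesian Inequality}

The next lemma is a version of the main theorem of \cite{RSVW}. We give a proof because we need it without batches, uniformly in the prior, and with arbitrary tie-breaking in round $1$.

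\begin{lemma}\label{lem:bayes}
Let $M=\lceil3L^2\lambda^{-1}\log(8L^2T^3)\rceil$. If $G=G(P,\pi)$ is Bayesian greedy, then
\[
\E_{\theta\sim P}R_G(\theta)\le(M+1)\,\E_{\theta\sim P}R_\ALG(\theta)+\tfrac1{4T}.
\]
\end{lemma}

\begin{proof}
Split rounds $2,3,\dots$ into blocks of length $M$. We use each complete block to simulate one round of $\ALG$. At the start of the block, draw an independent menu, let the simulated $\ALG$ pick a vector $x$ from it, and set $y=x$. In each round $t$ of the block, with $x_t$ the vector chosen by $G$, set
\[
w_t=\frac{y^\top x_t}{2L^2},\qquad y\leftarrow y-w_tx_t .
\]
This decreases $\|y\|^2$ by $4L^2w_t^2-w_t^2\|x_t\|^2\ge3L^2w_t^2$. Hence $\sum_tw_t^2\le1/3$ over the block. By \eqref{eq:diverse}, the conditional expectation of the decrease is at least $\frac{3\lambda}{4L^2}\|y\|^2$. Condition on $\theta$, on $x$, and on everything before the block. Then the final $y$ satisfies
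\[
\E\|y\|\le Le^{-3\lambda M/(8L^2)}\le\frac1{8LT^3}.
\]

Draw an independent $\zeta\sim\mN(0,1)$, and give $\ALG$ the reward
\[
\tilde r=\sum_tw_tr_t+\Big(1-\sum_tw_t^2\Big)^{1/2}\zeta=\theta^\top x-\theta^\top y+\nu,
\]
where $\nu=\sum_tw_t\eta_t+(1-\sum_tw_t^2)^{1/2}\zeta$. Each $w_t$ is determined before $\eta_t$ is drawn. So for all real $z$,
\[
\E e^{z\nu}=e^{z^2/2}\,\E\prod_te^{zw_t\eta_t-z^2w_t^2/2}=e^{z^2/2},
\]
which means that $\nu\sim\mN(0,1)$. Given everything except $\zeta$, the variables $\tilde r$ and $\theta^\top x+\nu$ are Gaussian with a common variance of at least $2/3$, and their means differ by at most $\|y\|$. Therefore the law of $\tilde r$ is within total variation $\E\|y\|$ of $\mN(\theta^\top x,1)$. Summing over blocks, the simulated history is within total variation $1/(8LT^2)$ of a true history of $\ALG$, for each $\theta$.

Now let $\theta\sim P$, and let $t$ be a round in block $j$. For $t=1$ take $j=1$. Consider the arm that $\ALG$ would pick from $X_t$ after the first $j-1$ simulated rounds. This arm is a function of the data available to $G$ and of independent randomness. So its expected reward is at most that of the arm picked by $G$. It follows that the Bayesian regret of $G$ in round $t$ is at most that of $\ALG$ in round $j$, plus $2L/(8LT^2)$. Sum over $t$, noting that each $j$ is used at most $M+1$ times.
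\end{proof}

\subsection{Choosing the Prior}

View a policy as a map from menus to probability vectors on the arms. Then the set $\Pi$ of policies is a closed convex subset of the unit ball of the Hilbert space $L^2(D_L;\R^K)$. We give $\Pi$ the weak topology, in which it is compact.

\begin{lemma}\label{lem:cont}
Suppose $\rho>0$ and fix $\theta\in\Theta$. Then $R_{G(P,\pi)}(\theta)$ is jointly continuous in $\pi\in\Pi$ and in the prior $P$, over priors with full support on $\Theta$.
\end{lemma}

\begin{proof}
Let $Q_P(X,a)\in[0,2LT]$ be the expected total regret at $\theta$, given that the first menu is $X$ and the first arm is $a$. Then $R_{G(P,\pi)}(\theta)=\langle\pi,Q_P\rangle$, and
\[
|\langle\pi',Q_{P'}\rangle-\langle\pi,Q_P\rangle|\le\|Q_{P'}-Q_P\|+|\langle\pi'-\pi,Q_P\rangle|.
\]
By bounded convergence, it suffices to show that $P\mapsto Q_P(X,a)$ is continuous for almost every $X$ and every $a$. Since $\rho>0$, each $x^a$ has a density. So we may assume that the first chosen vector $x_1$ separates the parameters: the numbers $\vartheta^\top x_1$, $\vartheta\in\Theta$, are distinct.

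Fix $P$, a round $t\ge2$ and two arms $b,b'$, and let $y=x_t^b-x_t^{b'}$. We claim that, almost surely, either $y$ is orthogonal to all of $\Theta$ or $v_t^\top y\ne0$. There are finitely many possible sequences of arm indices in rounds $2,\dots,t-1$, so it suffices to prove the claim when this sequence is fixed in advance. Condition on all menus and on all noise terms except $\eta_1$. By Bayes' rule, $v_t^\top y$ is a positive multiple of
\[
\sum_{\vartheta\in\Theta}c_\vartheta\,(\vartheta^\top y)\,\exp(r_1\,\vartheta^\top x_1),
\]
where the $c_\vartheta>0$ do not depend on $r_1$. This is an exponential sum in $r_1$ with distinct exponents. Unless all its coefficients vanish, it has finitely many zeros. Since $r_1$ has a density, the claim follows.

Fix a realization of the menus and noise for which the claim holds for all $t,b,b'$. Any two arms are either tied under every prior or strictly ordered under $P$. By induction on $t$, all priors close enough to $P$ produce the same sequence of arms. Bounded convergence now shows that $Q_{P'}(X,a)\to Q_P(X,a)$ as $P'\to P$.
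\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
We use the Kakutani--Fan--Glicksberg theorem \cite{Glicksberg}: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

With $M$ as in Lemma~\ref{lem:bayes}, put
\[
b(\theta)=(M+1)R_\ALG(\theta)+\tfrac1{4T},\qquad
f_\theta(P,\pi)=R_{G(P,\pi)}(\theta)-b(\theta).
\]
For $\tau\in(0,1)$, let $\Delta_\tau$ be the set of priors that give each point mass at least $\tau/|\Theta|$. Map each $(P,\pi)\in\Delta_\tau\times\Pi$ to the set of pairs $(P',\pi')$ such that
\begin{itemize}
\item $P'$ maximizes $\sum_\theta P'(\theta)f_\theta(P,\pi)$ over $\Delta_\tau$, and
\item $\pi'$ maximizes $(\E_P\theta)^\top\E[x^{\pi'}]$ over $\Pi$.
\end{itemize}
Both objectives are linear in the variable being optimized. Both are jointly continuous, the first by Lemma~\ref{lem:cont}. So the correspondence has nonempty convex values and a closed graph, and it has a fixed point $(P,\pi)$.

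By the second condition, $G(P,\pi)$ is Bayesian greedy, after changing $\pi$ on a null set. By the first condition and Lemma~\ref{lem:bayes},
\[
(1-\tau)\max_\theta f_\theta(P,\pi)+\frac{\tau}{|\Theta|}\sum_\theta f_\theta(P,\pi)
=\sum_\theta P(\theta)f_\theta(P,\pi)\le0 .
\]
Since $f_\theta\ge-b(\theta)$, we get $\max_\theta f_\theta(P,\pi)\le\frac\tau{1-\tau}\max_\theta b(\theta)$. This is at most $\frac1{4T}$ for small $\tau$. So $G(P,\pi)$ $(M+1,\frac1{2T})$-dominates $\ALG$, and $M=\tO(\rho^{-2})$. Extend the algorithm greedily to all menus and apply Lemma~\ref{lem:reduction}(b).
\end{proof}

\section{Analysis: Greedy-Style Algorithms}\label{sec:style}

We keep the assumptions that $\Theta$ is finite and that the menus are drawn from $D_L$. Our goal is to construct, for each prior $P$, a greedy-style algorithm $G$ with
\begin{equation}\label{eq:goal}
\E_{\theta\sim P}R_G(\theta)\le Y\,\E_{\theta\sim P}R_\ALG(\theta)+\sigma,
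\end{equation}
where $Y$ and $\sigma$ do not depend on $P$ or $\Theta$.

To see that this suffices, note that the regret functions of greedy-style algorithms form a bounded convex subset of $\R^\Theta$. By the minimax theorem and \eqref{eq:goal}, its closure contains a vector that is at most $YR_\ALG+\sigma$ in every coordinate. So some greedy-style algorithm $(Y,\sigma+\frac1{4T})$-dominates $\ALG$. Lemma~\ref{lem:reduction}(b) then gives $(2Y,\sigma+\frac3{4T})$-domination in the original model.

\subsection{Information at a Given Cost}

For a positive definite matrix $W$, define the \emph{information} of a policy as $I_W(\pi)=\E\|x^\pi\|_W^2$. Put $\beta=2\log(64K)$ and $\kappa=(768\beta)^{2/3}$.

\begin{lemma}\label{lem:info}
For every $m\in\R^d$, policy $\pi$, matrix $W\succ0$ and $\eps>0$, there is a distribution $q$ on $\R^d$ such that
\begin{align}
\ell(m,q)&\le\ell(m,\pi)+\eps,\label{eq:cost}\\
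I_W(\pi)&\le\kappa\,\big(L^2\|W\|\big)^{1/3}\,I_W(q)^{2/3}.\label{eq:info}
\end{align}
\end{lemma}

\begin{proof}
Let $\omega=L^2\|W\|$ and $\bar x=g_m(X)$. For a vector $x$ in the menu, define its gap and its deviation by
\[
\Delta(x)=m^\top(\bar x-x)\ge0,\qquad s(x)=\|x-\bar x\|_W\le2\sqrt\omega .
\]
Put $c=\ell(m,\pi)+\eps=\E\Delta(x^\pi)+\eps$. Put also $H=\E\,s(x^\pi)^2\le4\omega$ and $H_0=\E\|\bar x\|_W^2\le\omega$. If $H=0$, the point mass at $m$ has zero loss and information $I_W(\pi)\le\omega$, and we are done. So assume $H>0$.

Draw $u\sim\mN(0,W)$ independently of $(X,x^\pi)$, and define
\[
\gamma=\frac{8c\sqrt\omega}{H},\qquad \hat x=g_{m+\gamma u}(X),\qquad \hat H=\E\,s(\hat x)^2 .
\]
For every $x$ in the menu, the optimality of $\hat x$ gives
\begin{equation}\label{eq:opt}
\gamma u^\top(\hat x-\bar x)-\Delta(\hat x)\ \ge\ \gamma u^\top(x-\bar x)-\Delta(x).
\end{equation}
Let $U=\max_a|u^\top(x^a-\bar x)|/s(x^a)$, with $0/0=0$. Given $X$, this is a maximum of at most $K$ absolute values of standard Gaussians, so $\Pr[U^2>z\mid X]\le2Ke^{-z/2}$. It follows that $\E U^2\le2\log(2K)+2\le\beta$ and $\Pr[U^2>\beta\mid X]\le1/32$.

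\emph{The cost of the tilt.} Taking $x=\bar x$ in \eqref{eq:opt} gives $\Delta(\hat x)\le\gamma Us(\hat x)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tiltcost}
\E\Delta(\hat x)\le\gamma\sqrt{\beta\hat H}.
\end{equation}

\emph{The deviation under the tilt.} Given $(X,x^\pi)$, the event
\[
\{u^\top(x^\pi-\bar x)\ge s(x^\pi)\ \text{ and }\ U^2\le\beta\}
\]
has probability at least $0.158-1/32>1/8$. On this event, \eqref{eq:opt} with $x=x^\pi$ gives $\sqrt\beta\,s(\hat x)\ge s(x^\pi)-\Delta(x^\pi)/\gamma$. Since $\max\{s-z,0\}^2\ge s^2-2sz$ for $s,z\ge0$,
\begin{equation}\label{eq:tiltinfo}
\hat H\ge\frac1{8\beta}\Big(H-\frac{4c\sqrt\omega}{\gamma}\Big)=\frac H{16\beta}.
\end{equation}

\emph{Mixing.} Let $q$ draw $m+\gamma u$ with probability
\[
p=\min\Big\{\frac13,\ \frac{c}{\gamma(\beta\hat H)^{1/2}}\Big\},
\]
and $m$ otherwise. Then \eqref{eq:cost} follows from \eqref{eq:tiltcost}. By \eqref{eq:tiltinfo} and $H\le4\omega$,
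\[
p\hat H=\min\Big\{\frac{\hat H}3,\ \frac{H\,\hat H^{1/2}}{8\sqrt{\omega\beta}}\Big\}
\ge\min\Big\{\frac H{48\beta},\ \frac{H^{3/2}}{32\beta\sqrt\omega}\Big\}
\ge\frac{H^{3/2}}{96\beta\sqrt\omega}.
\]
Using $\|\hat x\|_W^2\ge s(\hat x)^2/2-\|\bar x\|_W^2$, together with $p\le1/3$ and $H_0\le\omega$, we obtain
\[
I_W(q)\ge(1-2p)H_0+\frac{p\hat H}2\ge\frac{H_0^{3/2}+H^{3/2}}{192\beta\sqrt\omega}.
\]
On the other hand, $I_W(\pi)\le2H_0+2H$, so $I_W(\pi)^{3/2}\le4(H_0^{3/2}+H^{3/2})$ by convexity. Thus $I_W(\pi)^{3/2}\le768\beta\sqrt\omega\,I_W(q)$, which is \eqref{eq:info}.
\end{proof}

The distribution $q$ is given by explicit formulas, so it depends measurably on $(m,\pi,W)$.

\subsection{Reward Simulation with an Account}

An \emph{account} is a pair $(B,S)$ with $B\succeq0$ and $S\in\R^d$. We keep it alongside a \emph{record}, a list of random variables that determines $B$. The account is \emph{valid} if $S\sim\mN(B\theta,B)$ conditionally on $\theta$ and the record. For a vector $x$ determined by the record, there are two operations.
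\begin{itemize}
\item \emph{Deposit.} Given a reward $r=\theta^\top x+\eta$ with fresh noise, replace $(B,S)$ by $(B+xx^\top,S+rx)$. The reward $r$ is \emph{not} added to the record.
\item \emph{Withdrawal,} allowed when $xx^\top\preceq B$. Let $w=B^+x$, where $B^+$ is the pseudoinverse. With a fresh $\zeta\sim\mN(0,1)$, put $\tilde r=w^\top S+(1-w^\top x)^{1/2}\zeta$. Replace $(B,S)$ by $(B-xx^\top,S-\tilde rx)$, and add $\tilde r$, but not $\zeta$, to the record.
\end{itemize}

\begin{lemma}\label{lem:account}
Both operations preserve validity. If the account is valid before a withdrawal, then $\tilde r\sim\mN(\theta^\top x,1)$ conditionally on $\theta$ and the previous record.
\end{lemma}

\begin{proof}
Condition on $\theta$ and the record. A deposit adds to $S$ an independent $\mN(xx^\top\theta,xx^\top)$ vector, as required. For a withdrawal, the condition $xx^\top\preceq B$ implies $Bw=x$ and $w^\top x=w^\top Bw\le1$. So $(S,\tilde r)$ is jointly Gaussian, $\tilde r$ has mean $\theta^\top x$ and variance $1$, and $\operatorname{Cov}(S,\tilde r)=Bw=x$. Hence $S-\tilde rx$ is uncorrelated with $\tilde r$, and therefore independent of it. It has mean $(B-xx^\top)\theta$ and covariance $B-xx^\top$.
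\end{proof}

Validity is also preserved if we extend the record by a variable generated from the record and fresh randomness.

\subsection{The Algorithm}

Fix a prior $P$ and a number $M\ge4$, and put $\eps=1/(32T^2)$. The algorithm makes a sequence of \emph{attempts}. An attempt initializes an account and starts a fresh copy of $\ALG$. The initialization, and the matrix $W$ below, will be specified separately for the two parts of Theorem~\ref{thm:style}.

The attempt then proceeds in steps. Before each step, let $\pi$ be the policy that the copy of $\ALG$ will use in its next round. Let $m$ be the posterior mean under $P$, computed as if the history of the copy were real. Let $W\succ0$ be a function of the record, and let $q$ be given by Lemma~\ref{lem:info}. An independent coin determines the type of the step.
\begin{itemize}
\item \emph{Real step,} with probability $\frac M{M+1}$. Draw $v\sim q$, play $g_v$ in the next real round, and deposit the observation.
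\item \emph{Simulated step,} with probability $\frac1{M+1}$. Draw a menu from $D_L$, and let the copy pick $x$ from it. If $xx^\top\preceq B$, withdraw a reward for $x$ and pass it to the copy. Otherwise, the attempt ends in an \emph{overdraft}.
\end{itemize}
The record consists of the coins, menus, vectors $v$, chosen arms and simulated rewards, together with the seed of the copy. The attempt \emph{succeeds} once it has made $T$ real steps. It \emph{fails} if, before that, it has an overdraft or completes $T$ simulated steps. After a failure, the algorithm discards everything and begins a new attempt. It halts when $T$ real rounds have been played in total. This algorithm, which we call $G$, is greedy-style.

Let $A(\theta)$ be the expected regret of one attempt, including its initialization, when it is run to its own end regardless of the overall horizon.

\begin{lemma}\label{lem:restart}
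If the probability of an overdraft at $\theta$ is at most $1/4$, then $R_G(\theta)\le2A(\theta)$.
\end{lemma}

\begin{proof}
The number of coins that call for a simulated step before the $T$-th real step has mean $T/M$. So it reaches $T$ with probability at most $1/M\le1/4$. Hence an attempt fails with probability at most $1/2$. Given $\theta$, the attempts are i.i.d., and the run of $G$ is a prefix of their concatenation up to the first success. Regret is nonnegative, so $R_G(\theta)\le\sum_{j\ge0}2^{-j}A(\theta)$.
\end{proof}

\begin{lemma}\label{lem:attempt}
Let $\theta\sim P$. Suppose that the initialization produces a valid account and a record independent of $\theta$. Then the expected regret in the real steps of one attempt is at most $M\,\E_{\theta\sim P}R_\ALG(\theta)+T\eps$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:account}, each simulated reward has law $\mN(\theta^\top x,1)$ given $\theta$ and the previous record. Every other entry of the record has a conditional law that does not depend on $\theta$. This has two consequences. First, the posterior mean of $\theta$ given the record is $m$. Second, the history of the copy can be extended to a true $T$-round run of $\ALG$, by supplying fresh menus and rewards once the attempt has ended.

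The difference $\ell(\theta,q)-\ell(\theta,\pi)=\theta^\top(\E x^\pi-\E x^q)$ is linear in $\theta$. So its expectation given the record is $\ell(m,q)-\ell(m,\pi)$, which is at most $\eps$ by \eqref{eq:cost}. Each coin is independent of $\theta$ and of the past, and is $M$ times more likely to call for a real step than for a simulated one. Therefore
\[
\E\sum_{\text{real}}\ell(\theta,q)\le\E\sum_{\text{real}}\ell(\theta,\pi)+T\eps
=M\,\E\sum_{\text{simulated}}\ell(\theta,\pi)+T\eps .
\]
The last sum includes a final step that ends in an overdraft, if there is one. It runs over an initial segment of the true run of $\ALG$, so its expectation is at most $\E_{\theta\sim P}R_\ALG(\theta)$.
\end{proof}

It remains to make overdrafts unlikely. We use the potential $\Phi(B)=\tr e^{-B/L^2}$, whose properties are collected in Lemma~\ref{lem:potential}.

\subsection{Proof of Theorem~\ref{thm:style}(a)}

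To initialize, start from $(B,S)=(0,0)$, and play $g_0$ and deposit the observations until $\Phi(B)\le1/4$. The stopping time depends only on the menus, so Lemma~\ref{lem:attempt} applies. By \eqref{eq:diverse}, Lemma~\ref{lem:potential}(b) and Markov's inequality, this warm-up lasts more than $t$ rounds with probability at most $4de^{-\lambda t/(2L^2)}$. So its expected length and its expected regret are $\tO(\rho^{-2})$.

Take $W=e^{-B/L^2}$ and $M=4\kappa(L^2/\lambda)^{1/3}=\tO(\rho^{-2/3})$. By \eqref{eq:diverse}, we have $I_W(q)\ge\lambda\tr W\ge\lambda\|W\|$. Substituting this into \eqref{eq:info} gives
\[
I_W(\pi)\le\kappa(L^2/\lambda)^{1/3}I_W(q)=\tfrac M4\,I_W(q).
\]
For the analysis, subtract $xx^\top$ from $B$ also in a step that ends in an overdraft. By Lemma~\ref{lem:potential}(a), the conditional expected change of $\Phi(B)$ in one step is at most
\[
\frac1{(M+1)L^2}\Big(2I_W(\pi)-\frac M2I_W(q)\Big)\le0 .
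\]
So, for each $\theta$, the process $\Phi(B)$ is a nonnegative supermartingale that starts at $1/4$ or below. After an overdraft, $B$ has a negative eigenvalue, and hence $\Phi(B)>1$. Thus an overdraft has probability at most $1/4$. Lemmas~\ref{lem:restart} and~\ref{lem:attempt} give \eqref{eq:goal} with $Y=2M$ and $\sigma=\tO(\rho^{-2})$. \qed

\subsection{Proof of Theorem~\ref{thm:style}(b)}

Here we replace the warm-up by a small fictitious deposit. Let $\alpha=1/(8\log(64LT^2))$, and initialize with $B=\alpha I$ and $S\sim\mN(0,\alpha I)$. This account is valid only for $\theta=0$, and we correct for that at the end. Number the real steps of the attempt by $t=1,2,\dots$, and put $Z_t=\alpha I+\sum_{i\le t}x_ix_i^\top$. When $t$ real steps have been made, we use $W=Z_t^{-1}$.

\emph{The probability of an overdraft.} This part of the argument does not use validity. Fix $\theta$. Let $F$ be the sum of $\|x\|_W^2$ over all simulated steps, including one that ends in an overdraft. We have $xx^\top\preceq\|x\|_{Z^{-1}}^2Z$ for every $Z\succ0$, and the matrices $Z_t$ increase with $t$. So if $F\le1$, the sum of $xx^\top$ over the simulated steps so far is always at most the current $Z_t$, and there is no overdraft. Therefore the probability of an overdraft is at most
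\begin{align}
\E F&=\E\sum_{\text{simulated}}I_W(\pi)=\frac1M\,\E\sum_{\text{real}}I_W(\pi)\notag\\
&\le\frac{\kappa L^{2/3}}M\Big(\E\sum_{\text{real}}I_W(q)\Big)^{2/3}\Big(\E\sum_{\text{real}}\|W\|\Big)^{1/3},\label{eq:holder}
\end{align}
where the inequality follows from \eqref{eq:info} and H\"older's inequality.

The first expectation in \eqref{eq:holder} equals $\E\sum_tz_t$, where $z_t=\|x_t\|^2_{Z_{t-1}^{-1}}\le L^2/\alpha$. We have $z_t\le(1+z_t)\log(1+z_t)$ and $1+z_t=\det Z_t/\det Z_{t-1}$. Hence
\[
\sum_tz_t\le(1+L^2/\alpha)\,d\log(1+TL^2/\alpha)=\tO(d).
\]

The second expectation in \eqref{eq:holder} is at most $T/\alpha$. If $\rho>0$, we can also apply Lemma~\ref{lem:potential}(b) and Markov's inequality. They show that the event that $t$ real steps are made and $\lambda_{\min}(Z_t)\le\lambda t/4$ has probability at most $de^{-\lambda t/(4L^2)}$. So the second expectation is also at most
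\[
\frac1\alpha+\sum_{t=1}^{T}\Big(\frac4{\lambda t}+\frac1\alpha\min\big\{1,\ de^{-\lambda t/(4L^2)}\big\}\Big)=\tO(\rho^{-2}).
\]
In all cases it is $\tO(N)$. Thus some $M=\tO(d^{2/3}N^{1/3})$ makes \eqref{eq:holder} at most $1/4$, for every $\theta$.

\emph{Correcting the fictitious deposit.} Let $A^*(\theta)$ be the expected regret of an idealized attempt, which starts from $S\sim\mN(\alpha\theta,\alpha I)$ and is otherwise the same. Its account is valid, so Lemma~\ref{lem:attempt} gives
\[
\E_{\theta\sim P}A^*(\theta)\le M\,\E_{\theta\sim P}R_\ALG(\theta)+T\eps .
\]
The density of the actual initial $S$ with respect to the idealized one is $\exp(-\theta^\top S+\alpha\|\theta\|^2/2)$. It exceeds $e$ only if $-\theta^\top S>1/2$. Under the actual law, this has probability at most $e^{-1/(8\alpha)}=1/(64LT^2)$. The regret of an attempt lies in $[0,2LT]$, so
\[
A(\theta)\le e\,A^*(\theta)+\tfrac1{32T}.
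\]
Lemma~\ref{lem:restart} now gives \eqref{eq:goal} with $Y=2eM$ and $\sigma=\frac{2(e+1)}{32T}\le\frac1{4T}$. \qed

\section{Lower Bounds: Proofs of Theorems~\ref{thm:LB-style} and~\ref{thm:LB-bayes}}\label{sec:LB}

For a fixed algorithm, let $\mathbb P_\theta$ be the law of the whole interaction, including the random seed. We use three standard facts \cite{LS20}. By the chain rule,
\[
\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})=\tfrac12\sum_t\E_\theta\big((\theta-\theta')^\top x_t\big)^2 .
\]
Pinsker's inequality bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$. The Bretagnolle--Huber inequality states that $\mathbb P_\theta(E)+\mathbb P_{\theta'}(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$.

In both instances, all arms receive the same perturbation, which therefore cancels from every comparison between arms. An arm with mean vector $\mu$, chosen independently of the perturbation, has a Gaussian reward with mean $\theta^\top\mu$ and variance $1+\rho^2\|\theta\|^2\le2$.

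\subsection{Greedy-Style Algorithms}

Put $s=\frac12N^{-1/3}$ and $\delta=\frac13\sqrt{N/T}$, so that $T\delta^2=N/9$. The two parameters are
\[
\theta^+=\delta\,(-1,\,1),\qquad\theta^-=\delta\,(-2,\,-1).
\]
The first arm always has $\mu^1=0$. The mean vector of the second arm is
\[
\mu^2=\begin{cases}
e_1&\text{with probability }s^2\quad\text{(a \emph{probe})},\\
s\,e_1&\text{with probability }1/2\quad\text{(a \emph{toll})},\\
s^2e_2&\text{with probability }1/2-s^2\ge1/4\quad\text{(a \emph{decision})}.
\end{cases}
\]
Arm $1$ is best on probes and tolls under both parameters. On decisions the best arm depends on the parameter, and a mistake costs $s^2\delta$.

\emph{Part (a).} An algorithm can read the type of the menu from $x^2-x^1$. Let it play arm $2$ on the first $k=\lceil16\delta^{-2}\log N\rceil$ probes, and arm $1$ on all other probes and on all tolls. It then guesses the parameter by comparing the average of these $k$ rewards with $-3\delta/2$, and follows the guess on all later decisions. The guess is wrong with probability at most $e^{-k\delta^2/16}\le1/N$. The expected time until the $k$-th probe is $k/s^2$. So the regret is at most
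\[
2\delta k+\frac k{s^2}\cdot s^2\delta+\frac{Ts^2\delta}N=O\Big(\frac{\log N}\delta\Big)=O\big(\sqrt{T/N}\log N\big).
\]

\emph{Part (b).} Write $v_t=(v_{t,1},v_{t,2})$. A greedy-style algorithm plays arm $2$ on a probe exactly when $v_{t,1}>0$, and the same holds on a toll. Let $n$ be the expected number of rounds with $v_{t,1}>0$ under $\theta^+$. Since $v_t$ is chosen before the menu, the tolls give $R(\theta^+)\ge ns\delta/2$. If $n\ge(s\delta)^{-2}$, then $R(\theta^+)\ge1/(2s\delta)$.

Suppose instead that $n<(s\delta)^{-2}$. We have $\theta^+-\theta^-=\delta\,(1,2)$, and the perturbation is independent of the chosen mean vector. Using $4s^4\le1/(4N)$ and $\rho^2\le1/N$, we get
\[
\mathrm{KL}(\mathbb P_{\theta^+}\|\,\mathbb P_{\theta^-})\le\frac{\delta^2}2\Big(\frac32ns^2+4Ts^4+5T\rho^2\Big)\le\frac34+\frac1{18}\cdot\frac{21}4<\frac43 .
\]
On a decision, arm $2$ is played exactly when $v_{t,2}>0$. By the Bretagnolle--Huber inequality,
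\[
\mathbb P_{\theta^+}(v_{t,2}\le0)+\mathbb P_{\theta^-}(v_{t,2}>0)\ge1/8\qquad\text{for every }t.
\]
Since $T\delta^2s^3=1/72$, it follows that
\[
R(\theta^+)+R(\theta^-)\ge\frac{Ts^2\delta}{32}=\frac1{2304\,s\delta}.
\]
In both cases, one of the two regrets is $\Omega(1/(s\delta))=\Omega(N^{1/3}\sqrt{T/N})$. This proves Theorem~\ref{thm:LB-style}. \qed

\begin{remark}
For $\rho=0$, the proof of part (b) uses only that the algorithm maximizes a positively homogeneous score fixed before the menu arrives. So it also covers LinUCB, whose score is $v^\top x+\|x\|_W$, with any rule for choosing $v$ and $W$ from past data.
\end{remark}

\subsection{Estimates in the Convex Hull}

Let $n=\lfloor1/(2\rho^2)\rfloor\ge8$, $b=\lceil\log_2n\rceil$ and $\delta=\frac13\sqrt{n/T}$. Take $d=K=n+b\le\rho^{-2}$. In every round, the mean vectors are the vectors of an orthonormal basis $e_1,\dots,e_n,f_1,\dots,f_b$. The parameters are
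\[
\theta^i=\delta e_i-\frac\delta{\sqrt b}\sum_{j=1}^b(1+c_{ij})f_j,\qquad i=1,\dots,n,
\]
where $c_{ij}\in\{0,1\}$ is the $j$-th binary digit of $i-1$. Note that $\|\theta^i\|^2\le5\delta^2\le1$. Under $\theta^i$, the best arm is $e_i$. Every other arm $e_{i'}$ has gap $\delta$, and every arm $f_j$ has gap at most $3\delta$.

\emph{Part (a).} Play each $f_j$ for $k=\lceil16b\delta^{-2}\log(bn)\rceil$ rounds, decode the digits from the average rewards, and then play the decoded arm (or $e_1$, if the decoded index exceeds $n$). Each digit is wrong with probability at most $e^{-k\delta^2/(16b)}\le1/(bn)$. So the regret is at most
\[
3\delta bk+\frac{\delta T}n=O\big(\sqrt{T/n}\,\log^3n\big)=O\big(\rho\sqrt T\log^3(1/\rho)\big).
\]

\emph{Part (b).} Every $v$ in the convex hull of $\Theta$ satisfies $v^\top f_j<0\le v^\top e_i$ for all $i$ and $j$. So the algorithm never plays an arm $f_j$. Let $n_i$ be the number of times it plays $e_i$, and compare with a run at $\theta=0$. Using $(y+z)^2/2\le y^2+z^2$,
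\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\theta^i})\le\delta^2\,\E_0n_i+5\delta^2\rho^2T .
\]
The average of the right-hand side over $i$ is at most $\frac72\delta^2T/n<1/2$. By Pinsker's and Jensen's inequalities,
\[
\frac1n\sum_i\E_{\theta^i}n_i\le\frac Tn+\frac T2\le\frac{5T}8 .
\]
So the average regret over $\Theta$ is at least $3\delta T/8=\sqrt{nT}/8=\Omega(\sqrt T/\rho)$. This proves Theorem~\ref{thm:LB-bayes}. \qed

\appendix
\section{Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{lem:reduction}}

\emph{Truncation.} For $\xi\sim\mN(0,I)$ in $\R^d$, we have $\Pr[\|\xi\|>\sqrt d+z]\le e^{-z^2/2}$. Hence $\Pr[\|x^a\|>2+z]\le e^{-z^2/2}$ under $D$. Let $E$ be the event that all context vectors in all $T$ rounds have norm at most $L$. A union bound gives $\Pr[E^c]\le(2KT)^{-10}$.

\emph{Part (a).} This is a form of the diversity property established in \cite{KMRWW,RSVW}. Assume $\rho>0$, since otherwise there is nothing to prove. Let $\phi$ be the standard Gaussian density, and let $z_0=\sqrt{2\log K}$. If $\mathcal I$ is a half-line, the empty set, or $\R$, then
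\begin{equation}\label{eq:halfline}
\phi(z)\le(z_0+1)\int_{\mathcal I}\phi+\frac1K\qquad\text{for all }z\in\mathcal I .
\end{equation}
To check this, take $\mathcal I=[y,\infty)$ by symmetry. For $y\le0$, the right-hand side is at least $1/2>\phi(0)$. For $0<y\le z_0$, use the Mills ratio bound $\phi(y)\le(y+1)\int_y^\infty\phi$. For $y>z_0$, use $\phi(y)\le1/K$.

Let $X\sim D$. Fix a unit vector $u$, an arm $a$, and a set $J\ni a$ with $\rho_J\ge\rho$. Condition on all the randomness in $X$ except $z=u^\top\xi_J\sim\mN(0,1)$. Then $u^\top x^a$ is a constant plus $\rho_Jz$. As $z$ varies, the scores $v^\top x^{a'}$ of the arms $a'\in J$ all shift by the same multiple of $z$, and the other scores stay fixed. So the set of $z$ for which $g_v$ picks $a$ is a set $\mathcal I$ as above. By \eqref{eq:halfline}, for every $h>0$,
\[
\Pr\big[g_v\text{ picks }a,\ |u^\top x^a|\le h\big]\le\frac{2h}\rho\Big((z_0+1)\Pr[g_v\text{ picks }a]+\frac1K\Big).
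\]
Sum over $a$ and take $h=\rho/(8(z_0+2))$. This gives $\Pr[|u^\top g_v(X)|\le h]\le1/4$. Under $D_L$ the same probability is at most $1/2$, so $\E(u^\top g_v(X))^2\ge h^2/2=\lambda$.

\emph{Part (b).} Write $R$ and $R'$ for regret under $D$ and $D_L$, respectively. Conditionally on $E$, the menus are i.i.d.\ from $D_L$. Regret is nonnegative, so $R_\ALG\ge\Pr[E]\,R'_\ALG\ge R'_\ALG/2$. The total regret of any run is at most $2\sum_t\max_a\|x_t^a\|$. Since $\E\|x^a\|^2\le2$, this bound has root mean square at most $2T\sqrt{2K}$. By Cauchy--Schwarz,
\[
R_G\le R'_G+2T\sqrt{2K}\,(2KT)^{-5}\le R'_G+\tfrac1{4T}.
\]

Under $D_L$, the total regret of a fixed run lies in $[0,2LT]$ and is $2LT$-Lipschitz in $\theta$. By the chain rule and Pinsker's inequality, the laws of the run under $\theta$ and $\theta'$ are within total variation $L\sqrt T\|\theta-\theta'\|/2$. So for every algorithm, $R'$ is Lipschitz with constant $C=2LT(1+L\sqrt T/2)$. Let $\Theta'\subseteq\Theta$ be a finite net of radius $1/(4TC(Y+1))$. If $R'_G\le YR'_\ALG+\sigma$ on $\Theta'$, then $R'_G\le YR'_\ALG+\sigma+\frac1{4T}$ on $\Theta$. Combining the three inequalities gives $R_G\le2YR_\ALG+\sigma+\frac1{2T}$ on $\Theta$. \qed

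\subsection{The Matrix Potential}

\begin{lemma}\label{lem:potential}
For a symmetric $d\times d$ matrix $B$, let $W=e^{-B/L^2}$ and $\Phi(B)=\tr W$.
\begin{itemize}
\item[(a)] If $\|x\|\le L$, then
\[
\Phi(B+xx^\top)\le\Phi(B)-\frac{\|x\|_W^2}{2L^2},\qquad
\Phi(B-xx^\top)\le\Phi(B)+\frac{2\|x\|_W^2}{L^2}.
\]
\item[(b)] Let $x_1,x_2,\dots$ be a random sequence of vectors of norm at most $L$, which may terminate. Let $E_t$ be the event that it has at least $t$ terms. Suppose that, conditionally on $E_t$ and the earlier terms, the expectation of $x_tx_t^\top$ is at least $\lambda I$. Then
\[
\E\Big[\mathbf 1_{E_t}\,\Phi\Big(\sum_{i\le t}x_ix_i^\top\Big)\Big]\le d\,e^{-\lambda t/(2L^2)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The Golden--Thompson inequality states that $\tr e^{A+A'}\le\tr(e^Ae^{A'})$ for symmetric matrices $A,A'$. Apply it with $A=-B/L^2$ and $A'=\mp xx^\top/L^2$. Part (a) follows because $e^{-z}\le1-z/2$ and $e^z\le1+2z$ on $[0,1]$. For part (b), note that $\Phi(0)=d$. By part (a), each new term multiplies $\Phi$ by at most $1-\lambda/(2L^2)$ in conditional expectation.
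\end{proof}

\end{document}
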